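# AVERAGED LINEARIZED BREGMAN ITERATIONS WITH LARGE THRESHOLDS: THE SHARP STEP SIZE BOUND $3/\|AA^T\|$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linearized Bregman iteration for the basis pursuit problem $\min\{\|u\|_1:Au=f\}$ converges when its step size $\delta$ is below $2/\|AA^T\|$. For larger steps it may oscillate forever. We show that the oscillation can still carry the exact solution. If $A$ is surjective, $0<\delta\le3/\|AA^T\|$, and the threshold $\mu$ is large enough, then the iterates are bounded independently of $\mu$, and the average of the first $k$ iterates is within $O(\mu/k)$ of the solution set. The constant $3$ is optimal: for every $\delta>3$ there is a problem with $AA^T=I$ on which the iterates and their averages diverge for arbitrarily large $\mu$. For every other norm we also obtain a step size bound larger than $2/\|AA^T\|$, again for large $\mu$, with an extra error $O(1/\mu)$ in the objective if the norm is not polyhedral.

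## 1. Introduction

Consider a matrix $A\in\mathbb R^{m\times n}$ of rank $m<n$ and a vector $f\in\mathbb R^m$. Sparse solutions of $Au=f$ are commonly sought through the basis pursuit problem

$$\min_{u\in\mathbb R^n}\{\|u\|_1:Au=f\}.\tag{1.1}$$

The linearized Bregman iteration [16] starts from $u^0=v^0=0$ and computes

$$\begin{cases}v^{k+1}=v^k+A^T(f-Au^k),\\ u^{k+1}=\delta T_\mu(v^{k+1}).\end{cases}\tag{1.2}$$

Here $T_\mu$ applies the soft thresholding function $t_\mu(\xi)=\operatorname{sgn}(\xi)\max\{|\xi|-\mu,0\}$ to each entry.

Cai, Osher and Shen [2] proved that (1.2) converges for $\delta<1/\|AA^T\|$. They show that the residual decreases, that $v^k$ is bounded, and that a bounded $v^k$ leaves no room for a persistent residual. The last step has a version that needs no restriction on $\delta$. The averages

$$\bar u^k=\frac1k\sum_{j=0}^{k-1}u^j\tag{1.3}$$

satisfy $A^T(f-A\bar u^k)=v^k/k$, so they become feasible whenever $v^k$ is bounded.

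This can happen when $u^k$ has no limit. Take $A=(1\ \ 0)$, $f=1$, $\delta=3$, and a positive integer $\mu$. The first entry of $u^k$ eventually runs through $3,0,0,3,0,0,\dots$. No iterate is close to the solution $(1,0)^T$, but the averages converge to it. We therefore ask: *up to which step size does (1.2), with a large threshold, solve (1.1) on average?*

The answer is $3/\|AA^T\|$, with the endpoint included. Up to this value, and for all sufficiently large $\mu$, the averages approach the solution set of (1.1) with no bias. No larger constant works for all $A$ and $f$, even when $A$ has orthonormal rows. The gain over the usual constant $2$ comes from the fact that two vectors in a common face of the $\ell_1$ ball never form an obtuse angle.

## 2. Backgrounds and Main Results

We review the known step size bounds and the earlier uses of averaging, and then state our results. Throughout, $\|\cdot\|$ is the Euclidean or spectral norm.

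### 2.1. Convergence of the iterates.

Let $u_1$ be the solution of (1.1) with the smallest Euclidean norm. Let $u_\mu^*$ be the minimizer of $\mu\|u\|_1+\frac1{2\delta}\|u\|^2$ subject to $Au=f$.

**Proposition 2.1** ([2, 3]). *If $0<\delta<1/\|AA^T\|$, then $u^k\to u^*_\mu$. Moreover, $u_\mu^*\to u_1$ as $\mu\to\infty$.*

Iteration (1.2) is also gradient descent, with unit step, on a dual function whose gradient has Lipschitz constant $\delta\|AA^T\|$. This doubles the range.

**Proposition 2.2** ([15]; see also [6, 9]). *If $0<\delta<2/\|AA^T\|$, then $u^k\to u_\mu^*$. Moreover, $u_\mu^*=u_1$ for all sufficiently large $\mu$.*

Global linear convergence was proved in [10]. Accelerated and adaptive variants are studied in [9, 12]. For the nuclear norm, the iteration is the singular value thresholding algorithm of [1]. Its convergence theorem has the same constant $2$, although larger steps are used there on heuristic grounds. We know of no earlier guarantee for (1.2), valid for all $A$ and $f$, with a fixed $\delta>2/\|AA^T\|$.

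Gradient descent is known to tolerate large steps on some losses that flatten along the trajectory; see, e.g., [14]. The present situation is different. In the example of Section 1, the unique dual minimizer is a repelling fixed point.

### 2.2. Convergence of averages.

Averaging is a standard way to recover primal points from dual subgradient methods. With a constant step and bounded subgradients, Nedić and Ozdaglar [13] obtain optimality up to an error proportional to the step. Hu, Genkin and Chklovskii [8] replace $T_\mu$ in (1.2) by a quantizer, and use the identity following (1.3) to prove that the averaged residual is $O(1/k)$. Chou, Chung and Lu [4] show, by following a trajectory in the dual polytope, that the firing rates of related spiking networks approximately solve (1.1) under suitable assumptions.

For (1.2) with a large step, two things remain to be done. Boundedness has to be proved, since $T_\mu$ is unbounded and the iteration is unstable at infinity. The error term of the constant step analysis also has to be removed.

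### 2.3. Main results.

Let $S$ be the solution set of (1.1).

**Theorem 2.3** (Main Theorem). *Assume that $A$ is surjective and $0<\delta\le3/\|AA^T\|$. There are constants $\mu_0$ and $C$, depending only on $A$, $f$ and $\delta$, such that for all $\mu\ge\mu_0$ and $k\ge1$ the sequence generated by (1.2) satisfies*

$$\|u^k\|\le C,\qquad \operatorname{dist}(\bar u^k,S)\le\frac{C\mu}{k}.\tag{2.1}$$

*In particular, if (1.1) has a unique solution, then $\bar u^k$ converges to it.*

**Theorem 2.4.** *For every $\delta>3$ there are a matrix $A$ with $AA^T=I$, a vector $f$, and infinitely many positive integers $\mu$ for which (1.2) gives*

$$\|u^k\|\to\infty\qquad\text{and}\qquad\|A\bar u^k-f\|\to\infty.$$

These are proved in Sections 3 and 4. Other norms are treated in Theorem 3.6.

A lower bound on $\mu$ is needed in Theorem 2.3. For $A=(1\ \ 0)$, $f=1$ and $\delta>2$, the numbers $s_k=v^k(1)-1/\delta$ satisfy $|s_{k+1}|\ge(\delta-1)|s_k|-\delta\mu$. They therefore grow geometrically if $\mu<(\delta-2)/\delta^2$.

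Also, the set $S$ in (2.1) cannot be replaced by the point $u_1$.

**Example 2.5.** Let

$$A=\begin{pmatrix}1&0&4/3\\0&1&-1/3\end{pmatrix},\qquad f=\begin{pmatrix}4\\7\end{pmatrix},\qquad\delta=1.$$

Then $\delta\|AA^T\|=26/9$. The set $S$ consists of the points $(4-4t/3,\ 7+t/3,\ t)^T$ with $0\le t\le3$, and $u_1$ corresponds to $t=27/26$.

Let $\mu$ be a positive multiple of $28$. For $k\le\mu/4+1$ one finds $v^k=A^T(4k,\ \min\{7k,\mu+7\})^T$. From then on, $v^k$ alternates between $A^T(\mu+4,\mu+7)^T$ and $A^T(\mu,\mu+8)^T$. Thus $u^k$ alternates between $(4,7,3)^T$ and $(0,8,0)^T$, and the averages converge to the point of $S$ with $t=3/2$.

The energy used below is built from quadratic inequalities between consecutive iterates, as in the control approach to optimization [11]. The positivity of rectified signals has been used as an additional inequality of this kind in the stability analysis of neural networks [5].

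## 3. Proof of the Convergence

The proof has three stages. We find an energy inequality that holds whenever two consecutive iterates do not form too large an angle. We then prove the angle condition and the boundedness of the iterates by a joint induction. Finally, we show that a bound independent of $\mu$ forces the averages to be optimal.

We work with an arbitrary norm $J$ in place of $\|\cdot\|_1$, and write $J_{\min}$ and $S$ for the optimal value and the solution set. Let $J^\circ$ be the dual norm and $B$ its unit ball. The linearized Bregman iteration for $J$ is (1.2) with

$$T_\mu(v)=v-P_{\mu B}(v),\tag{3.1}$$

where $P_{\mu B}$ is the Euclidean projection.

Replacing $(A,f,\delta)$ by $(\sqrt\delta A,\ f/\sqrt\delta,\ 1)$ preserves $v^k$ and divides both $u^k$ and $S$ by $\delta$. Hence **we take $\delta=1$ in the lemmas and proofs of this section**. We also exclude the trivial case $f=0$. Put $w^k=\sum_{j<k}(f-Au^j)$ and $\mu p^k=P_{\mu B}(v^k)$. Then

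$$A^Tw^k=v^k=u^k+\mu p^k,\qquad p^k\in B,\qquad\langle p^k,u^k\rangle=J(u^k),\tag{3.2}$$

so $p^k\in\partial J(u^k)$. Since projections are nonexpansive,

$$\mu\|p^{k+1}-p^k\|\le\|v^{k+1}-v^k\|\le\|A\|\,\|f-Au^k\|.\tag{3.3}$$

The set $Y=\{y:A^Ty\in B\}$ is compact because $A$ is surjective. Let $R=\max_{y\in Y}\|y\|$. Fix $c$ with $J^\circ(u)\le c\|u\|$ for all $u$. Then also $\|u\|\le cJ(u)$, and (3.2) gives

$$w^k\in(\mu+c\|u^k\|)\,Y.\tag{3.4}$$

Let $\kappa(J)$ be the least $\kappa\ge0$ such that

$$\langle u,u'\rangle\ge-\kappa\|u\|\|u'\|\tag{3.5}$$

whenever $J$ has a common subgradient at $u$ and $u'$. The pairs of Euclidean unit vectors with a common subgradient form a compact set that contains no pair $(u,-u)$. Thus $\kappa(J)<1$. For the $\ell_1$-norm, such pairs have no entries of opposite signs, so $\kappa(J)=0$.

**Lemma 3.1.** *Suppose that $\kappa>\kappa(J)$, or that $J$ is polyhedral and $\kappa=\kappa(J)$. Then there is $\eta>0$ such that (3.5) holds whenever $p\in\partial J(u)$, $p'\in\partial J(u')$ and $\|p-p'\|\le\eta$.*

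*Proof.* In the first case, suppose there are counterexamples with $\|p-p'\|\to0$. Normalize $u$ and $u'$ and pass to a convergent subsequence. The limits are unit vectors with a common subgradient and inner product at most $-\kappa$, which is impossible.

In the second case, the subdifferentials of $J$ are faces of the polytope $B$. Take $\eta$ smaller than the distance between any two disjoint faces. $\square$

The residual is no longer monotone. In its place we use

$$E_k(y)=\|w^k-y\|^2+\tfrac12\|Au^k\|^2-\tfrac12\|u^k\|^2.$$

**Lemma 3.2.** *Let $0\le s\le\mu$ and $y\in(\mu-s)Y$. For all $k$,*

$$E_k(y)\ge\tfrac34\|w^k-y\|^2+\tfrac14\|Au^k\|^2\ge\tfrac12\|u^k\|^2.\tag{3.6}$$

*If $0\le\kappa<1$, $\|A\|^2\le\frac{3+\kappa}{1+\kappa}$, and the pair $u^k,u^{k+1}$ satisfies (3.5), then*

$$E_{k+1}(y)\le E_k(y)-2sJ(u^k)+4\|f\|\sqrt{E_{k+1}(y)}.\tag{3.7}$$

*Proof.* Write $u=u^k$, $g=Au^k$ and $e=w^k-y$, and use primes for the index $k+1$. By (3.2),

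$$\langle g,e\rangle=\|u\|^2+\mu J(u)-\langle u,A^Ty\rangle\ge\|u\|^2+sJ(u).\tag{3.8}$$

Hence $\|u\|^2\le\frac12\|e\|^2+\frac12\|g\|^2$, which gives (3.6).

We have $v'-v=A^T(f-g)$ and $\langle u',p'-p\rangle\ge0$. Taking the inner product of $v'-v$ with $u'$ gives

$$\langle g,g'\rangle\le\langle f,g'\rangle-\|u'\|^2+\langle u,u'\rangle.\tag{3.9}$$

Put $\theta=\frac{3+\kappa}{1+\kappa}$, so that $(\theta-1)\kappa=3-\theta$. From $\|g-g'\|^2\le\theta\|u-u'\|^2$ and (3.9), and then from (3.5), we obtain

$$\begin{aligned}\tfrac12\|g\|^2+\tfrac12\|g'\|^2&=\tfrac12\|g-g'\|^2+\langle g,g'\rangle\\&\le\tfrac\theta2\|u\|^2+\tfrac{\theta-2}2\|u'\|^2-(\theta-1)\langle u,u'\rangle+\langle f,g'\rangle\\&\le\tfrac32\|u\|^2+\tfrac12\|u'\|^2+\langle f,g'\rangle.\end{aligned}$$

Since $e'-f=e-g$, inequality (3.8) also gives

$$\|e'\|^2-2\langle f,e'\rangle\le\|e\|^2-2\|u\|^2-2sJ(u)+\|g\|^2.$$

The sum of the last two displays is

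$$E_{k+1}(y)\le E_k(y)-2sJ(u)+\langle f,2e'+g'\rangle.$$

Finally, (3.6) and the Cauchy–Schwarz inequality show that $2\|e'\|+\|g'\|\le4\sqrt{E_{k+1}(y)}$. $\square$

For a fixed $y$, the energy can be of order $\mu^2$. To obtain a bound independent of $\mu$, we let $y$ follow the iterates.

**Lemma 3.3.** *Let $\kappa<1$ be as in Lemma 3.1, and assume that $\|A\|^2\le\frac{3+\kappa}{1+\kappa}$. There are $M$ and $\mu_1$ such that $\|u^k\|\le\sqrt2M$ for all $k$ and all $\mu\ge\mu_1$.*

*Proof.* Set

$$K=c(Rc+1),\qquad s=4K\|f\|,\qquad M=2Rs+8\|f\|,\qquad\mu_1=\max\Big\{s,\ \frac{2(\|f\|+2M)}\eta\Big\}.$$

Let $\Phi_k$ be the minimum of $\sqrt{E_k(y)}$ over $y\in(\mu-s)Y$. By (3.6), it suffices to prove $\Phi_k\le M$.

By (3.4), some multiple $y$ of $w^k$ lies in $(\mu-s)Y$ and satisfies $\|w^k-y\|\le R(s+c\|u^k\|)$. Since $\|A\|^2\le3$, we have $E_k(y)\le\|w^k-y\|^2+\|u^k\|^2$. Therefore

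$$\Phi_k\le Rs+KJ(u^k).\tag{3.10}$$

We argue by induction, starting from $\Phi_0=0$. Suppose that $\Phi_k\le M$. Then $\|Au^k\|\le2M$ by (3.6), and $\|p^{k+1}-p^k\|\le\eta$ by (3.3). By Lemma 3.1, we may use (3.7).

Let $y$ attain $\Phi_k$, and put $X=\sqrt{E_{k+1}(y)}$. By (3.7) and (3.10),

$$X^2-4\|f\|X\le\Phi_k^2-8\|f\|\Phi_k+8\|f\|Rs.$$

As $M\ge8\|f\|$, the function $\Phi^2-8\|f\|\Phi$ attains its maximum over $[0,M]$ at $M$. As $2Rs\le M$, the right side is therefore at most $M^2-4\|f\|M$. It follows that $\Phi_{k+1}\le X\le M$. $\square$

We shall use Hoffman's bound [7]: for each matrix $F$ there is $H>0$ such that

$$\operatorname{dist}(x,\{x':Fx'\le b\})\le H\|(Fx-b)_+\|_\infty$$

for every $x$ and every $b$ for which the set is nonempty.

**Lemma 3.4.** *For every $M$ there are $\mu_2$ and $C$, depending only on $A,f,J,M$, with the following property. If $\mu\ge\mu_2$ and $\sup_k\|u^k\|\le M$, then for all $k\ge1$,*

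$$\|A\bar u^k-f\|\le\frac{C\mu}k,\qquad J(\bar u^k)\le J_{\min}+C\Big(\frac\mu k+\frac1\mu\Big).\tag{3.11}$$

*If $J$ is polyhedral, then also $\operatorname{dist}(\bar u^k,S)\le C\mu/k$.*

*Proof.* Let $\mu\ge1$. All constants below are independent of $k$ and $\mu$. By (3.4), $\|w^k\|\le C\mu$. Since $f-A\bar u^k=w^k/k$, the first estimate follows.

By duality, $J_{\min}=\max_{y\in Y}\langle f,y\rangle$. Let $Y^*$ be the set of maximizers. For $y\in Y^*$ put

$$\gamma_k=\mu J_{\min}-\langle f,w^k\rangle,\qquad d_k=J(u^k)-\langle y,Au^k\rangle.$$

Then $0\le d_k\le C$, and $\gamma_k\ge-C$ by (3.4). Expanding the square and using (3.2) gives

$$\|w^{k+1}-\mu y\|^2\le\|w^k-\mu y\|^2-2\gamma_k-2\mu d_k+C.\tag{3.12}$$

By convexity,

$$J(\bar u^k)\le\frac1k\sum_{j<k}d_j+\langle y,A\bar u^k\rangle\le J_{\min}+\frac1k\sum_{j<k}d_j+\frac{C\mu}k.\tag{3.13}$$

Summing (3.12) yields $2\mu\sum_{j<k}d_j\le R^2\mu^2+Ck$. This proves (3.11).

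Now let $J$ be polyhedral, and let $Z$ be the vertex set of its unit ball. We show in two steps that $\sum_{k\ge0}d_k\le C\mu$ for a suitable $y$.

*Step 1: the iterates approach $\mu Y^*$.* Let $\rho_k=\operatorname{dist}(w^k,\mu Y^*)$. The set $\mu Y^*$ is defined by the inequalities $\langle Az,w\rangle\le\mu$ for $z\in Z$, together with $\langle f,w\rangle\ge\mu J_{\min}$. Hoffman's bound and (3.4) give $\rho_k\le H(\gamma_k+C)$. Choosing $\mu y$ nearest to $w^k$ in (3.12), we get

$$\rho_{k+1}^2\le\rho_k^2-2\rho_k/H+C_1.$$

If $\rho_k\ge HC_1$, then $\rho_{k+1}\le\rho_k-1/(2H)$. Otherwise $\rho_{k+1}\le C_2:=(H^2C_1^2+C_1)^{1/2}$. Since $\rho_0\le R\mu$,

$$\rho_k\le C_2\qquad\text{for }k\ge k_0:=\lceil2HR\mu\rceil.\tag{3.14}$$

*Step 2: the nonoptimal part of the iterates is summable.* Fix $y$ in the relative interior of $Y^*$. Let $\Pi$ be the orthogonal projection onto the span of $Y^*-y$. Put

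$$Z_1=\{z\in Z:\langle Az,y\rangle<1\},\qquad\sigma=\min_{z\in Z_1}\big(1-\langle Az,y\rangle\big)>0.$$

A linear function whose maximum over $Y^*$ is attained at $y$ is constant on $Y^*$. Thus $\Pi f=0$, and $\Pi Az=0$ for $z\in Z\setminus Z_1$.

Write $u^k=\sum_{z\in Z}\lambda_zz$ with $\lambda_z\ge0$ and $\sum_z\lambda_z=J(u^k)$. Let $\ell_k=\sum_{z\in Z_1}\lambda_z$. Then $d_k\le2\ell_k\le C$, and $e^k=w^k-\mu y$ satisfies

$$\Pi e^{k+1}=\Pi e^k-\sum_{z\in Z_1}\lambda_z\,\Pi Az.$$

If $\lambda_z>0$, then (3.2) forces $\langle z,p^k\rangle=1$, so $\langle Az,w^k\rangle\ge\mu-C$. For $k\ge k_0$ we also have $\|e^k-\Pi e^k\|\le\rho_k\le C_2$. Hence $\langle Az,\Pi e^k\rangle\ge\sigma\mu-C$ for every $z\in Z_1$ with $\lambda_z>0$. Consequently, for $k\ge k_0$ and large $\mu$,

$$\|\Pi e^{k+1}\|^2\le\|\Pi e^k\|^2-2(\sigma\mu-C)\ell_k+C\ell_k^2\le\|\Pi e^k\|^2-\sigma\mu\,\ell_k.$$

Since $\|e^{k_0}\|\le C\mu$, this gives $\sum_{k\ge k_0}d_k\le C\mu$. The first $k_0$ terms contribute at most $C\mu$ as well.

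By (3.13), $J(\bar u^k)\le J_{\min}+C\mu/k$. Hoffman's bound for the polyhedron $S=\{u:Au=f,\ J(u)\le J_{\min}\}$ completes the proof. $\square$

**Remark 3.5.** Lemma 3.4 makes no assumption on $\|A\|$. The step size restriction is needed only to bound the iterates.

*Proof of Theorem 2.3.* The $\ell_1$-norm is polyhedral and has $\kappa(J)=0$. After the normalization $\delta=1$, the hypothesis reads $\|A\|^2\le3$. Lemma 3.3 gives the first estimate in (2.1), and Lemma 3.4 gives the second. $\square$

We now record the result for other norms. The constant $\frac{3+\kappa}{1+\kappa}$ below always exceeds $2$.

**Theorem 3.6.** *Let $A$ be surjective, let $J$ be a norm with $\kappa=\kappa(J)$, and let $u^k$ be generated by (1.2) and (3.1) with $\delta>0$. Assume one of the following:*

1. *$\delta\|AA^T\|<\frac{3+\kappa}{1+\kappa}$;*
2. *$J$ is polyhedral and $\delta\|AA^T\|\le\frac{3+\kappa}{1+\kappa}$;*
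3. *the unit ball of $J$ is strictly convex, and $\delta$ is arbitrary.*

*Then there are $\mu_0$ and $C$, depending only on $A,f,J,\delta$, such that $\|u^k\|\le C$ and (3.11) hold for all $\mu\ge\mu_0$ and $k\ge1$. In case 2, also $\operatorname{dist}(\bar u^k,S)\le C\mu/k$.*

*Proof.* Cases 1 and 2 follow from Lemmas 3.3 and 3.4, with $\kappa$ slightly increased in case 1.

In case 3, it suffices to bound the iterates. Put $\beta=\min\{1,1/(2Rc)\}$ and $M=2\|A\|\|f\|/\beta^2$. Suppose that $\|u^k\|\le M$, and use the notation of Lemma 3.2. Then $\|v'-v\|$ and $\|u'\|$ are bounded independently of $k$ and $\mu$. For large $\mu$, (3.4) gives $\|w\|,\|w'\|\le2R\mu$. Since $\langle g,w\rangle\ge\mu J(u)\ge\mu\|u\|/c$, we get $\|g\|\ge\beta\|u\|$, and likewise $\|g'\|\ge\beta\|u'\|$.

By strict convexity, unit vectors with a common subgradient are equal. The compactness argument of Lemma 3.1 and (3.3) therefore show that, for large $\mu$, the vectors $u/\|u\|$ and $u'/\|u'\|$ are within $\beta/\|A\|$ of each other. Hence $\langle g,g'\rangle\ge\frac12\beta^2\|u\|\|u'\|$, which is trivially true also if $u$ or $u'$ vanishes. Now (3.9) gives

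$$\|u'\|\le(1-\beta^2/2)\|u\|+\|A\|\|f\|\le M.$$

The conditions on $\mu$ do not depend on $k$, so induction completes the proof. $\square$

Sums of Euclidean norms over disjoint groups, such as the complex $\ell_1$-norm, have $\kappa(J)=0$. So does the nuclear norm. Indeed, let $X=\sum s_ia_ib_i^T$ and $X'=\sum s_j'a_j'b_j'^T$ be reduced singular value decompositions, and let $W$ be a common subgradient. Then $Wb_i=a_i$ and $W^Ta_j'=b_j'$. Hence $\langle a_i,a_j'\rangle=\langle b_i,b_j'\rangle$, and

$$\langle X,X'\rangle=\sum_{i,j}s_is_j'\langle b_i,b_j'\rangle^2\ge0.$$

Thus singular value thresholding satisfies (3.11) for $\delta<3/\|AA^T\|$ and large $\mu$. We do not claim that the constant in Theorem 3.6 is optimal when $\kappa(J)>0$.

## 4. Proof of the Sharpness

We prove Theorem 2.4. The source of the divergence is a growing oscillation in which three coordinates cross the threshold in turn. Two further coordinates start this oscillation from the zero initial value. Once its amplitude is of order $\mu$, it is used to excite a linearly unstable mode.

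Fix $\delta>3$. Given vectors $a_i,f\in\mathbb R^m$ and positive rational weights $c_i$, consider the system

$$w^{k+1}=w^k+f-\sum_ic_i\,t_\mu(\langle a_i,w^k\rangle)\,a_i,\qquad w^0=0.\tag{4.1}$$

Call it *admissible* if the spectrum of $Q=\sum_ic_ia_ia_i^T$ lies in $(0,2)\cup(2,\delta)$. Fix an orthonormal eigenbasis $q_j$ of $Q$, with eigenvalues $\lambda_j$. Since $|t_\mu(\xi)-\xi|\le\mu$,

$$\big|\langle q_j,w^{k+1}\rangle-(1-\lambda_j)\langle q_j,w^k\rangle\big|\le b_j:=|\langle q_j,f\rangle|+\mu\sum_ic_i|\langle q_j,a_i\rangle|.\tag{4.2}$$

We say that the system *escapes* at time $k$ if $|\langle q_j,w^k\rangle|>b_j/(\lambda_j-2)$ for some $j$ with $\lambda_j>2$.

**Lemma 4.1.** *For an admissible system there is $C_0$ such that, for every $\mu\ge1$, we have $\|w^k\|\le C_0\mu$ before the first escape. If an admissible system escapes for infinitely many positive integers $\mu$, then Theorem 2.4 holds for this $\delta$.*

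*Proof.* If $\lambda_j<2$, then (4.2) gives $|\langle q_j,w^k\rangle|\le b_j/(1-|1-\lambda_j|)$. The other components are $O(\mu)$ before escape by definition. This proves the first claim.

For each $j$, add to the system the vector $\sqrt{(\delta-\lambda_j)/N}\,q_j$ with weight $N$, where $N\ge\delta C_0^2$ is an integer. The enlarged system has matrix $\delta I$. The new terms vanish while $\|w^k\|\le C_0\mu$, so the orbit is unchanged up to and including the first escape.

Let $s_k=\langle q_j,w^k\rangle$ be the escaping component. The new term subtracted from it is zero or has the sign of $s_k$. With the original $\lambda_j$ and $b_j$, we therefore still have $|s_{k+1}|\ge(\lambda_j-1)|s_k|-b_j$. Equivalently,

$$|s_{k+1}|-\frac{b_j}{\lambda_j-2}\ge(\lambda_j-1)\Big(|s_k|-\frac{b_j}{\lambda_j-2}\Big).$$

Hence $\|w^k\|$ grows geometrically.

Write the weights of the enlarged system as $n_i/n_0$ with positive integers $n_i,n_0$. Let $A$ have $n_i$ copies of the column $a_i/\sqrt{\delta n_0}$. Then $AA^T=I$, and (1.2) with data $\sqrt{\delta n_0}\,f$ produces $v^k=\sqrt{\delta n_0}\,A^Tw^k$. Thus $\|v^k\|$ and $\|u^k\|$ grow geometrically. The residual of $\bar u^k$ has norm $\|v^k\|/k$, which also tends to infinity. $\square$

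**Lemma 4.2.** *There are a system (4.1) in $\mathbb R^5$ with spectrum in $(0,2)\cup(3,\delta)$, a rational $\chi>0$, and an integer $N_0$ with the following property. For every positive integer $\mu$, there is a first time $k_1=k_1(\mu)$ at which $|\langle a_1,w^k\rangle|>(1+\chi)\mu$, and*

$$\max_{0\le j\le N_0}\langle a_1,w^{k_1+j}\rangle\ge(1+2\chi)\mu.$$

*Proof. Step 1: the oscillation.* Choose $\gamma\in(1,2)$ with $1+\gamma+\gamma^2<\delta$. Let $\mathbf 1=(1,1,1)^T$ and

$$G_0=(1+\gamma+\gamma^2+\eta)I-\gamma\mathbf 1\mathbf 1^T,$$

where $\eta>0$ is small. The eigenvalues of $G_0$ are $1+\gamma+\gamma^2+\eta\in(3,\delta)$ and $(\gamma-1)^2+\eta\in(0,2)$.

The map $F(x)=x-G_0x_+$ commutes with the cyclic shift $U(x_1,x_2,x_3)=(x_3,x_1,x_2)$. On the open orthant $O=\{x_1>0,\ x_2<0,\ x_3<0\}$ it equals $UL$, where

$$Lx=\big(x_2+\gamma x_1,\ \ x_3+\gamma x_1,\ \ -(\gamma^2+\eta)x_1\big).$$

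The characteristic polynomial of $L$ is $(\lambda-\gamma)(\lambda^2-\gamma)+\eta$. For small $\eta>0$ it has three simple real roots. The largest is some $\rho\in(1,\gamma)$, and the other two have modulus at most some $\rho'<\rho$. The vector $(1,\ \rho-\gamma,\ -(\gamma^2+\eta)/\rho)$ is an eigenvector for $\rho$ and lies in $O$. Let $h$ be a positive multiple of it with $\|h\|_\infty\le1/2$.

*Step 2: the system.* Let $D$ be the $3\times2$ matrix with columns $2h-\mathbf 1$ and $\mathbf 1-h$. For small rational $\epsilon>0$, the matrix

$$G=\begin{pmatrix}G_0&\epsilon D\\\epsilon D^T&I\end{pmatrix}$$

has spectrum in $(0,2)\cup(3,\delta)$. Let $g_1,\dots,g_5$ be the columns of $G^{1/2}$. Set $f=(g_4+g_5)/\epsilon$ and

$$a_i=g_i,\quad c_i=1\quad(i=1,2,3),\qquad a_{3+j}=\frac\epsilon j\,g_{3+j},\quad c_{3+j}=\frac{j^2}{\epsilon^2}\quad(j=1,2).$$

Then $Q=G$. In the variables $y_i=\langle g_i,w\rangle$ and $\zeta_j=\epsilon\langle g_{3+j},w\rangle$, the system reads

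$$\begin{cases}y^{k+1}=y^k-G_0T_\mu(y^k)+D\omega^k,\\ \zeta^{k+1}=\zeta^k+\omega^k-\epsilon^2D^TT_\mu(y^k),\end{cases}\qquad\omega^k_j=1-t_{j\mu}(\zeta^k_j).\tag{4.3}$$

Up to and including the first time that $y^k$ leaves $[-\mu,\mu]^3$, we have $\zeta^k_j=\min\{k,j\mu+1\}$ and $y^k=D\zeta^k$. For $k\le2\mu$, these points lie on the polygonal path from $0$ through $(\mu+1)h$ to $(\mu-1)\mathbf 1+2h$. This path stays in the cube. At time $k_0=2\mu+1$ we therefore have

$$y^{k_0}=\mu\mathbf 1+h,\qquad\zeta^{k_0}=\zeta^*:=(\mu+1,\ 2\mu+1)^T.$$

*Step 3: growth.* Put $x^i=U^{-i}(y^{k_0+i}-\mu\mathbf 1)$, so that $x^0=h$. Suppose that $x^l\in O$ and $\|x^l\|_\infty\le2\mu$ for all $l\le i$. At those times $T_\mu(y)=(y-\mu\mathbf 1)_+$, and (4.3) gives

$$x^{i+1}=Lx^i+\xi^i,\qquad\|\xi^i\|\le\|D\|\,\|\zeta^{k_0+i}-\zeta^*\|\le\epsilon^2\|D\|^2\sum_{l<i}\|x^l\|.\tag{4.4}$$

Here we used that $\zeta\mapsto\omega$ and $\zeta\mapsto\zeta+\omega$ are nonexpansive, and that $\omega=0$ at $\zeta^*$.

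Complete $h$ to an eigenbasis of $L$. Let $\alpha(x)$ be the coefficient of $h$ in $x$, and let $\beta(x)$ be the larger modulus of the other two coefficients. Fix $\sigma>0$ so small that

$$\mathcal K=\{x:\alpha(x)>0,\ \beta(x)\le\sigma\alpha(x)\}\subset O.$$

Then fix $\nu>0$ with $\rho-\nu>1$ and $\rho'\sigma+\nu\le\sigma(\rho-\nu)$. If $x^i\in\mathcal K$ and all coefficients of $\xi^i$ have modulus at most $\nu\alpha(x^i)$, then

$$x^{i+1}\in\mathcal K,\qquad(\rho-\nu)\alpha(x^i)\le\alpha(x^{i+1})\le(\rho+\nu)\alpha(x^i).\tag{4.5}$$

On $\mathcal K$, the quantities $x_1$, $\alpha(x)$ and $\|x\|$ are comparable. If (4.5) holds at all earlier steps, the sum in (4.4) is thus at most $C\alpha(x^i)$, with $C$ independent of $i$, $\epsilon$ and $\mu$. We can therefore fix $\epsilon$ so small that, by induction, (4.5) holds for all $i<i_*$, where $i_*$ is the first index with $\|x^{i_*}\|_\infty>2\mu$. This index is finite, and $\alpha(x^{i_*})$ is comparable to $\mu$.

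Let $i$ be the largest multiple of $3$ not exceeding $i_*$. By (4.5),

$$y_1^{k_0+i}-\mu=x_1^i\ge2\chi\mu$$

for some rational $\chi>0$ independent of $\mu$. Hence $k_1$ exists and $k_0\le k_1\le k_0+i$. Since $\|x^{k_1-k_0}\|_\infty>\chi\mu$, the geometric growth in (4.5) bounds $k_0+i_*-k_1$ by a constant $N_0$. $\square$

*Proof of Theorem 2.4.* Take the system of Lemma 4.2. If it escapes for infinitely many integers $\mu$, then Lemma 4.1 finishes the proof. Otherwise, $\|w^k\|\le C_0\mu$ for all $k$ and all large integers $\mu$.

In that case, a diagonal argument gives an infinite set $\mathcal M$ of integers along which $w^{k_1(\mu)+j}/\mu\to W^j$ for every $j\ge0$. The limits satisfy $\|W^j\|\le C_0$ and

$$W^{j+1}=\Psi(W^j),\qquad\Psi(W)=W-\sum_{i\le5}c_i\,t_1(\langle a_i,W\rangle)\,a_i.$$

The numbers $\phi_j=t_{1+\chi}(\langle a_1,W^j\rangle)$ are bounded, and by Lemma 4.2 they are not all zero. So $\sum_j\phi_jz^j$ is a nonzero analytic function in the unit disc. Choose a rational $\lambda\in(2,3)$ such that it does not vanish at $z=1/(1-\lambda)$. Then

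$$r_*^N:=-\sum_{j<N}\phi_j(1-\lambda)^{N-1-j}\qquad\text{satisfies}\qquad|r_*^N|\to\infty.\tag{4.6}$$

Embed $\mathbb R^5$ in $\mathbb R^6$, and let $e$ be the new unit vector. For a small rational $\tau>0$, add

$$a_6=\frac{a_1+e}{1+\chi},\quad c_6=\tau(1+\chi)^2,\qquad a_7=\frac e{\tau^2},\quad c_7=\lambda\tau^4.$$

The new matrix is $(G\oplus\lambda)+\tau(a_1+e)(a_1+e)^T$, so the new system is admissible for small $\tau$. As $\lambda$ is not an eigenvalue of $G$, there is a simple eigenvalue $\lambda+O(\tau)$ with unit eigenvector $q=e+O(\tau)$. The vectors $f,a_1,\dots,a_5$ are orthogonal to $e$. By (4.2), the escape level for $q$ is therefore at most $C_1\tau\mu$, with $C_1$ independent of $\tau$ and $\mu$.

Up to time $k_1$, the new orbit is $(w^k,0)$. Write its value at time $k_1+j$ as $(\mu\widetilde W^j,\ \tau\mu r^j)$. Then $r^0=0$ and

$$\begin{cases}\widetilde W^{j+1}=\Psi(\widetilde W^j)+f/\mu-\tau\widetilde\phi_j\,a_1,\\ r^{j+1}=r^j-\lambda\,t_\tau(r^j)-\widetilde\phi_j,\end{cases}\qquad\widetilde\phi_j=t_{1+\chi}\big(\langle a_1,\widetilde W^j\rangle+\tau r^j\big).$$

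For each fixed $N$, continuity gives $\widetilde W^N\to W^N$ and $r^N\to r_*^N$ as $(\tau,1/\mu)\to0$ with $\mu\in\mathcal M$. At time $k_1+N$, the component of the orbit along $q$ has modulus at least

$$\tau\mu\Big(\tfrac12|r^N|-C_2\|\widetilde W^N\|\Big),$$

where $C_2$ is independent of $N$, $\tau$ and $\mu$.

By (4.6), we can fix $N$ with $\frac12|r_*^N|>C_1+C_2C_0$. For a sufficiently small rational $\tau$, the new system then escapes for all large $\mu\in\mathcal M$. Lemma 4.1 completes the proof. $\square$
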